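\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\F{\mathcal{F}}
\def\ga{\gamma}
\def\gc{\gamma_c}
\def\be{\beta}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}
\def\Yh{\hat Y}
\def\mh{\hat m}
\def\one{\mathbf{1}}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}
\title{Motif Counts in Fractal Gaussian Networks:\\ Limit laws and a freezing transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Fractal Gaussian Network (FGN) is a random geometric graph whose vertices are sampled from a Gaussian Multiplicative Chaos (GMC) with fractality parameter $\nu\in(0,2)$. We prove a joint limit theorem for the counts of connected motifs in a single FGN, for all motifs, all $\nu$ and all dimensions. For a motif on $k$ vertices, the expected count is finite exactly when $\nu<2/k$, and it then has order $n^{1+\binom k2\nu}$ in the size parameter $n$. For $k\ge3$ this corrects the exponent in the literature. Divided by its mean, the count converges to the mass of a second GMC when $\nu<2/k^2$. At $\nu=2/k^2$ a logarithmic correction and the critical GMC appear. For $\nu>2/k^2$ the count freezes: it has order $b_n^k$ for an explicit scale $b_n$ common to all motifs, and its limit is conditionally stable. The frozen counts converge jointly to sums over one Poisson process of hubs. We also show that the maximum degree, divided by $b_n$, has a mixed Fr\'echet limit.
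\end{abstract}

\section{Motif Counts and Fractality}

\textbf{Small subgraphs in fractal networks.} Ghosh, Balasubramanian and Yang \cite{GBY} introduced the Fractal Gaussian Network as a parametric model of fractality. Its vertices form a Poisson process of intensity $nM^\ga$ in a unit cube $\Omega\subset\RR^d$, where $M^\ga$ is a GMC, and its edges have length of order $n^{-1/d}$. The strength of the fractality is measured by $\nu=\ga^2/d$. The main results of \cite{GBY}, Theorems 4.3--4.6 there, concern the expected numbers of edges, triangles, stars and cliques. They assert that each has order $n^{1+\nu}$ when $\nu$ is small enough. The authors conjecture the same order for all motifs, and they ask what happens for larger $\nu$ and whether the counts concentrate in a single network. We answer these questions for all connected motifs.

\textbf{Earlier work.} The closest result is due to Cai \cite[Theorem 1.1]{Cai}. In dimension two, the number of edges of a single FGN is $n^{1+\nu+o(1)}$ for $\nu\le1/2$ and $n^{2\sqrt{2\nu}-\nu+o(1)}$ for $\nu>1/2$. That proof rests on the multifractal analysis of Bertacco \cite{Ber}, which gives exponents but not logarithmic corrections or limit laws. We know of no earlier limit law for a motif count in the FGN.

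Sums of powers of the masses of small cells have a longer history. Below the critical power they were studied for cascades in \cite{OW} and for multifractal random walks in \cite{Duv}. Stable limits for cascades appear in \cite{BRV,BKNSW}, and Wong \cite{Won} obtained them for the power variations of the critical GMC, which corresponds to $\nu=2$. Freezing for the exponential of a regularized field is due to Madaule, Rhodes and Vargas \cite{MRV}, with a refinement by Bertacco and Hairer \cite{BH}. The description of a frozen phase by a Poisson process of independent clusters follows Biskup and Louidor \cite{BL}. Hubs also produce stable and Fr\'echet limits in hyperbolic random graphs \cite{HOT}.

\textbf{Three regimes for every motif.} Let $N_H$ be the number of copies of a connected graph $H$ with $k\ge2$ vertices, and put
\begin{equation}\label{eq:scales}
\gc=\sqrt{2d},\qquad q=\frac{\gc}{\ga}=\sqrt{\frac2\nu},\qquad b_n=n^{\sqrt{2\nu}-\nu/2}(\log n)^{-3/(2q)}.
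\end{equation}
Theorem \ref{thm:mean} shows that $\EE N_H\sim C_Hn^{1+\binom k2\nu}$ for $\nu<2/k$, and that $\EE N_H=\infty$ otherwise. Thus the exponent $1+\nu$ is correct only for edges. Our main result, Theorem \ref{thm:main}, states that
\begin{align*}
N_H/\EE N_H&\longrightarrow M^{k\ga}(\Omega)&&\text{in probability, if }k<q,\\
\sqrt{(\log n)/d}\;N_H/\EE N_H&\longrightarrow M^{\gc}(\Omega)&&\text{in probability, if }k=q,\\
N_H/b_n^k&\longrightarrow\sum_{i\ge1}\big(M^{\gc}(\Omega)/\Gamma_i\big)^{k/q}\,T_H^{(i)}&&\text{in law, if }k>q.
\end{align*}
Here the $\Gamma_i$ are the arrival times of a standard Poisson process, and the $T^{(i)}$ are i.i.d.\ bounded vectors. The convergence is joint over any finite family of motifs, with the same $\Gamma_i$ for motifs of different orders. One should think of the $i$-th term as the contribution of one hub. Theorem \ref{thm:degree} gives the limit law of the maximum degree.

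\textbf{The method.} Our main external inputs are the convergence theorem of \cite{BH} and the results of Ding, Roy and Zeitouni \cite{DRZ} on near-maxima. Both concern a regularized Gaussian field, whereas a motif count is a nonlinear functional of the limiting chaos. We cut the field slightly above the connection scale and treat the finer scales as a stationary weight. Kahane's inequality bounds the resulting error without any loss of logarithms. Motifs of different orders correspond to different temperatures. We treat them jointly by reducing them to functionals of one common degree.

\textbf{Organization.} Section \ref{sec:gmc} collects what we need about GMC. Section \ref{sec:fgn} defines the network and removes the Poisson noise. Section \ref{sec:local} proves limit theorems for local functionals of the chaos, and Section \ref{sec:counts} applies them to the network.

\section{Gaussian Multiplicative Chaos: The Tools}\label{sec:gmc}

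Throughout, $d\ge1$, $0<\ga<\gc$ and $\Omega=[-1/2,1/2]^d$. In particular $q>1$. We write $O_P(1)$ for a quantity that is tight as the large parameter tends to infinity, and $C_c^+$ for the nonnegative continuous functions of compact support.

Let $X_t(x)$ be the centered Gaussian field with
\[
\EE[X_s(x)X_t(y)]=\int_0^{s\wedge t}\kappa(e^u(x-y))\,\dd u .
\]

\begin{assumption}\label{ass}
The function $\kappa:\RR^d\to[0,\infty)$
\begin{itemize}[noitemsep]
\item is continuous, radial and positive definite, with $\kappa(0)=1$;
\item satisfies $\int_1^\infty\kappa(u\vec e)\frac{\dd u}u<\infty$ and $\int_0^1(1-\kappa(u\vec e))\frac{\dd u}u<\infty$ for a unit vector $\vec e$.
\end{itemize}
\end{assumption}

The limit field $X$ has covariance $K(x-y)$, where
\begin{equation}\label{eq:K}
K(x)=\int_{|x|}^\infty\kappa(u\vec e)\frac{\dd u}u=\log\frac1{|x|}+g+o(1)\qquad(x\to0)
\end{equation}
for a constant $g$. The last condition of Assumption \ref{ass} is not listed in \cite{GBY}, but it is equivalent to the boundedness of $K(x)+\log|x|$ near $0$, which is used there.

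For $\be<\gc$, the chaos $M^\be$ is the limit in probability of $\exp(\be X^\eps-\frac{\be^2}2\EE(X^\eps)^2)\,\dd x$, where $X^\eps$ is a mollification of $X$ at scale $\eps$. It agrees with the martingale limit used in \cite{GBY}; see \cite{Bere,Sha}. The critical chaos $M^{\gc}$ is defined in the same way with an extra factor $\sqrt{\log(1/\eps)}$.

\subsection{A smooth reference field}

Fix a kernel $\kappa_0$ that satisfies Assumption \ref{ass}, is smooth, and is supported in $B(0,1/2)$. The normalized self-convolution of a radial bump will do. Write $Y_t,Y,g_0,m^\be$ for the analogues of $X_t,X,g,M^\be$, and let $\F_t=\sigma(Y_s:s\le t)$. The measure $m^{\gc}$ exists by \cite{DRSV2,JSW,Pow}. The next lemma is in the spirit of the decomposition theorem of Junnila, Saksman and Webb \cite{JSW}. Stationarity lets us do without their Sobolev hypothesis.

\begin{lemma}\label{lem:couple}
The fields $X$ and $(Y_t)$ can be defined on one probability space so that $G=X-Y$ is continuous. For $0<\be\le\gc$ the measure $M^\be$ then exists, and
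\begin{equation}\label{eq:couple}
M^\be(\dd x)=e^{\be G(x)-\be^2(g-g_0)/2}\,m^\be(\dd x).
\end{equation}
\end{lemma}

\begin{proof}
Write $\kappa(x)=\EE e^{i\xi\cdot x}$ with $\xi$ isotropic, and let $F(r)=\PP(|\xi|\le r)$. For a standard Gaussian vector $\mathcal N$ we have $\EE e^{-|\xi|^2/2r^2}=\EE\kappa(\mathcal N/r)$. Hence $F(r)\le C\,\EE\kappa(\mathcal N/r)$ and $1-F(r)\le C\,\EE[1-\kappa(\mathcal N/r)]$. Assumption \ref{ass} now gives
\[
\int_0^1F(r)\frac{\dd r}r<\infty,\qquad\int_1^\infty(1-F(r))\frac{\dd r}r<\infty .
\]
The spectral measure of $X$ is $\int_1^\infty\PP(u\xi\in\cdot)\,\dd u/u$. It is isotropic with radial part $F(r)\,\dd r/r$. The same statements hold for $Y$, with a function $F_0$.

Construct $X$ and $Y$ from the same spectral white noise, and sample $(Y_t)$ from its conditional law given $Y$. Then $G$ is stationary, with radial spectral measure $(\sqrt F-\sqrt{F_0})^2\,\dd r/r$. The frequencies $r<e$ have finite mass and contribute a smooth field. At $r=e^s$ we have
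\[
|\sqrt F-\sqrt{F_0}|\le h(s):=2-F(e^s)-F_0(e^s),
\]
and $h$ is nonincreasing and integrable on $(0,\infty)$.

Let $G_j$, $j\ge0$, be the part of $G$ with $2^j\le\log r<2^{j+1}$. It is smooth, its variance $v_j^2$ is at most $2^jh(2^j)^2$, and its canonical distance is at most $v_j\min(2,e^{2^{j+1}}|x-y|)$. On any fixed cube, Dudley's bound gives $\EE\sup|G_j|\le C2^{j/2}v_j\le C2^jh(2^j)$. This is summable by Cauchy's condensation test, so $G$ is continuous.

Finally $G^\eps\to G$ locally uniformly and $\EE(X^\eps)^2-\EE(Y^\eps)^2\to g-g_0$. This proves \eqref{eq:couple}.
\end{proof}

\subsection{Frozen limits}

Let $p_1,\dots,p_J>q$, and let $T$ be a bounded random vector in $[0,\infty)^J$. On an extension of the probability space, let $(x_i,y_i)_i$ be, conditionally on the original space, a Poisson process on $\RR^d\times(0,\infty)$ of intensity $m^{\gc}(\dd x)\,qy^{-q-1}\dd y$. Let $T^{(i)}$ be copies of $T$, independent of each other and of everything else. The measures
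\begin{equation}\label{eq:frozen}
V^j=\sum_i y_i^{p_j}\,T^{(i)}_j\,\delta_{x_i},\qquad 1\le j\le J,
\end{equation}
are locally finite. We say that random measures $(V^1_t,\dots,V^J_t)$ \emph{freeze}, with degrees $(p_j)$ and mark $T$, if
\[
\EE\big[Ze^{-\sum_jV_t^j(f_j)}\big]\longrightarrow\EE\big[Ze^{-\sum_jV^j(f_j)}\big]\qquad(t\to\infty)
\]
for all $f_j\in C_c^+$ and all bounded random variables $Z$ on the original space. This is stable convergence for the vague topology. It implies convergence in law jointly with $(X,G)$. The conditional Laplace functional of the limit is $\exp(-\int\psi_T(f_1,\dots,f_J)\,\dd m^{\gc})$, where
\[
\psi_T(u)=\EE\int_0^\infty\Big(1-e^{-\sum_ju_jT_jy^{p_j}}\Big)\,qy^{-q-1}\,\dd y .
\]

\begin{remark}[Compactness of marks]\label{rem:compact}
Put $\|T\|=\max_jT_j^{1/p_j}$ and $c^q=\EE\|T\|^q$. If $0<c<\infty$, a change of the variable $y$ shows that $\psi_T$ is unchanged when we bias the law of $T$ by $\|T\|^q$ and replace $T_j$ by $(c/\|T\|)^{p_j}T_j$. So we may always take $\|T\|$ deterministic, and then $\psi_T(1,\dots,1)\ge(1-e^{-1})\|T\|^q$.

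Consequently, if $\sum_jV^j(\Omega)$ is tight along a sequence of such marks, the marks are uniformly bounded. A subsequence converges in law to a bounded mark. The conditional Laplace functionals converge along it by dominated convergence.
\end{remark}

\subsection{Known results on the reference field}

Set $\Yh_t(x)=Y_t(e^{-t}x)$, $\ell_t=\gc t-\frac3{2\gc}\log t$, and
\[
w_t(\be)=\begin{cases}e^{-dt-\be^2t/2},&\be<\gc,\\ \sqrt t\,e^{-2dt},&\be=\gc,\\ e^{-\be\ell_t},&\be>\gc,\end{cases}
\qquad
I_t^\be(f;W)=w_t(\be)\int f(e^{-t}x)\,W(x)\,e^{\be\Yh_t(x)}\,\dd x .
\]
The letter $\Lambda$ denotes a fixed cube $[-a,a]^d$, as large as we need, and $\Lambda_t=\ZZ^d\cap e^t\Lambda$. We use the following three results.

\begin{itemize}
\item[(P1)] \emph{Subcritical and critical chaos} \cite{Kah,RV,DRSV1,DRSV2,Pow}. For $\be\le\gc$ and $f\in C_c^+$, we have $I_t^\be(f;1)\to m^\be(f)$ in probability. The measure $m^\be$ has no atoms and charges every ball. The $m^\ga$-mass of a ball has finite moments of every order in $(0,q^2)$.

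\item[(P2)] \emph{Weighted supercritical chaos} \cite[Theorem C]{BH}; the case of constant weights is \cite{MRV}. Let $W=(W_1,\dots,W_J)$ be a continuous stationary field with values in a compact subset of $(0,\infty)^J$, whose restrictions to sets at distance at least $1$ are independent. For each $t$, let $W^t$ be an $\F_\infty$-measurable copy of $W$ that is independent of $\F_t$. If $p>q$, the measures $I_t^{p\ga}(\,\cdot\,;W_j^t)$, $j\le J$, freeze with all degrees equal to $p$.

\item[(P3)] \emph{Near-maxima} \cite[Theorem 1.2 and Lemma 3.3]{DRZ}. The variables $\max_{\Lambda_t}\Yh_t-\ell_t$ are tight. For every $A>0$,
\[
\lim_{L\to\infty}\limsup_{t\to\infty}\PP\big(\exists z,z'\in\Lambda_t:\ L\le|z-z'|\le e^t/L,\ \Yh_t(z)\wedge\Yh_t(z')\ge\ell_t-A\big)=0 .
\]
\end{itemize}

The hypotheses (A.0) and (A.1) of \cite{DRZ} hold because the covariance of $\Yh_t$ on $\Lambda_t$ is $t-\log_+|z-z'|+O(1)$. We also note that, by stationarity, $m^\be$ almost surely does not charge a given hyperplane. The same is then true of the measures \eqref{eq:frozen}.

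In (P2), only convergence in law needs to be taken from \cite{BH}. To insert the variable $Z$, write $Y_t=Y_u+Y'_{t-u}(e^u\,\cdot)$, where $Y'$ is a copy of $Y$ independent of $\F_u$, and let $\be=p\ga$. We have $w_t(\be)/w_{t-u}(\be)\to e^{-\be\gc u}$. Given $\F_u$, apply convergence in law to $Y'$ with the test functions $(f_je^{\be Y_u-\be\gc u})(e^{-u}\,\cdot)$. By (P1),
\[
m^{\gc}(\phi)=\int(\phi\, e^{\gc Y_u-2du})(e^{-u}y)\,(m')^{\gc}(\dd y),
\]
so we obtain the claim for $\F_u$-measurable $Z$. Approximation in $L^1$ extends it to $\F_\infty$-measurable $Z$, and conditioning on $\F_\infty$ extends it to all $Z$.

\section{Fractal Gaussian Networks}\label{sec:fgn}

The network is specified by the following data.
\begin{itemize}[noitemsep]
\item A size parameter $n$, a density $\rho>0$, and the threshold $\sigma=\pi^{-1/2}(\rho/n)^{1/d}$. We put $\rho_0=n\sigma^d=\pi^{-d/2}\rho$.
\item An even measurable function $\varphi:\RR^d\to[0,1]$ that is bounded away from zero near the origin and satisfies $\varphi(x)\le Ce^{-c|x|}$.
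\end{itemize}
Given $X$, the vertices form a Poisson process of intensity $nM^\ga$ on $\Omega$. Each pair $x,y$ is joined independently with probability $\varphi((x-y)/\sigma)$. The model analyzed in \cite{GBY} has $\varphi(x)=e^{-|x|^2}$. The hard threshold $\varphi=\one_{B(0,1)}$, also proposed there, is covered as well.

A \emph{motif} is a connected graph $H$ on $\{1,\dots,k\}$ with $k\ge2$. Let $N_H$ be the number of subgraphs, not necessarily induced, that are isomorphic to $H$, and let $\aut(H)$ be the number of automorphisms of $H$. For a finite measure $\mu$ put
\[
h_H(x_1,\dots,x_k)=\prod_{ij\in E(H)}\varphi(x_i-x_j),\qquad U_H(\mu)=\int h_H\,\dd\mu^{\otimes k}.
\]
Define $U_H^R$ in the same way from $h_H^R=h_H\one\{\diam(x)\le R\}$. After dilation by $1/\sigma$, the vertex intensity is $\mu_n(A)=nM^\ga(\sigma A\cap\Omega)$. For edges in the plane, part (b) below is \cite[Lemma 3.1]{Cai}.

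\begin{lemma}\label{lem:poisson}
\textup{(a)} There are constants $\eps_R\to0$ such that $U_H^R(\mu)\le U_H(\mu)\le(1+\eps_R)U_H^R(\mu)$ for all $R\ge1$ and all finite measures $\mu$.

\textup{(b)} We have $\EE[N_H\mid X]=U_H(\mu_n)/\aut(H)$, and $N_H/\EE[N_H\mid X]\to1$ in probability.
\end{lemma}

\begin{proof}
Tile $\RR^d$ by equal cubes $Q$ of diameter at most $1$, so small that $\varphi(x-y)\ge c$ for $x,y$ in one cube. Put $S_j=\sum_Q\mu(Q)^j$. Then $U_H^R(\mu)\ge c'S_k$. The inequality $\prod_{i\le j}\mu(Q_i)\le j^{-1}\sum_i\mu(Q_i)^j$ gives
\[
\int e^{-a\diam(x)}\mu^{\otimes j}(\dd x)\le C_{a,j}S_j\qquad(a>0).
\]
Since $H$ is connected, $h_H\le Ce^{-c\diam}$. Hence $U_H-U_H^R\le Ce^{-cR/2}S_k$, which proves (a).

The formula for the conditional mean is the multivariate Mecke equation \cite[Chapter 4]{LP}. In the conditional second moment, pairs of vertex-disjoint copies contribute exactly the square of the mean. Two copies that share $j\ge1$ vertices form a connected graph on $2k-j$ vertices. With $\mu=\mu_n$, such pairs contribute at most $CS_{2k-j}\le CS_k^{2-j/k}$. Therefore
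\[
\frac{\operatorname{Var}(N_H\mid X)}{\EE[N_H\mid X]^2}\le C\sum_{j=1}^kS_k^{-j/k}.
\]
Only $O(n)$ cubes meet $\Omega/\sigma$, so H\"older's inequality gives $S_k\ge cnM^\ga(\Omega)^k\to\infty$ almost surely. Chebyshev's inequality completes the proof.
\end{proof}

\section{Local Functionals of the Chaos}\label{sec:local}

Define the magnified chaos $\mh_t(A)=e^{dt+\ga^2t/2}m^\ga(e^{-t}A)$, so that $\mh_0=m^\ga$. For $t=s+r$, the decomposition $Y_t=Y_s+Y'_r(e^s\,\cdot)$ gives
\begin{equation}\label{eq:star}
\mh_t(\dd x)=e^{\ga\Yh_s(e^{-r}x)}\,\mh'_r(\dd x),
\end{equation}
where $\mh'_r$ is a copy of $\mh_r$ independent of $\F_s$.

Let $\tau_x\mu(A)=\mu(x+A)$. A \emph{local functional of degree $p>0$} is a measurable map $\Phi$ from locally finite measures on $\RR^d$ to $[0,\infty)$ such that, for some $R,C\ge1$,
\begin{itemize}[noitemsep]
\item $\Phi(\mu)$ depends only on the restriction of $\mu$ to $B(0,R)$ and is nondecreasing in $\mu$;
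\item $\Phi(a\mu)=a^p\Phi(\mu)$ for $a>0$, and $x\mapsto\Phi(\tau_x\mu)$ is continuous;
\item $C^{-1}\mu(B(0,1/C))^p\le\Phi(\mu)\le C\mu(B(0,R))^p$.
\end{itemize}
We study the random measures
\[
V_t^\Phi(f)=w_t(p\ga)\int f(e^{-t}x)\,\Phi(\tau_x\mh_t)\,\dd x .
\]

\subsection{The gradient of the field}

\begin{lemma}\label{lem:grad}
Fix $\be,A,R>0$, and let $D_t(z)=\sup_{B(z,R)}|\nabla\Yh_t|$. Then
\[
\EE\, e^{\be\Yh_t(0)+AD_t(0)}\le Ce^{\be^2t/2}\qquad\text{and}\qquad w_t(\be)\sum_{z\in\Lambda_t}e^{\be\Yh_t(z)+AD_t(z)}=O_P(1).
\]
\end{lemma}

\begin{proof}
We may assume $R\ge\sqrt d$. Let $Q=[-2R,2R]^d$. For $x\in z+[0,1)^d$, the Sobolev embedding $W^{d,1}(Q)\subset L^\infty(Q)$ gives
\[
\be\Yh_t(z)+AD_t(z)\le\be\Yh_t(x)+C\sum_{1\le|\alpha|\le d+1}\int_Q|\partial^\alpha\Yh_t(x+y)|\,\dd y .
\]
Let $\mathsf P$ be the uniform probability measure on triples $\iota=(\pm,\alpha,y)$ with $1\le|\alpha|\le d+1$ and $y\in Q$. By Jensen's inequality there is a constant $A'$ such that
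\begin{equation}\label{eq:jensen}
e^{\be\Yh_t(z)+AD_t(z)}\le2\int_{z+[0,1)^d}\int e^{\Xi(x,\iota)}\,\mathsf P(\dd\iota)\,\dd x,
\end{equation}
where $\Xi(x,\iota)=\be\Yh_t(x)\pm A'\partial^\alpha\Yh_t(x+y)$.

The covariance function of $\Yh_t$ is $\int_0^t\kappa_0(e^{-u}x)\,\dd u$. Each of its derivatives of positive order is bounded uniformly in $t$ and $x$. So the covariances of the Gaussian fields $\Xi(x,\iota)$ and $\be\Yh_t(x)$ differ by at most a constant $C_0$. Taking expectations in \eqref{eq:jensen} proves the first claim.

Let $\Lambda^+$ be a cube containing a neighborhood of $\Lambda$, and let $S_t=w_t(\be)\int_{e^t\Lambda^+}\int e^\Xi\,\dd\mathsf P\,\dd x$. Let $\mathcal N$ be an independent centered Gaussian variable of variance $C_0$. The covariance of $\Xi+\mathcal N$ dominates that of $\be\Yh_t$, and its variance is at most $\be^2t+2C_0$. Kahane's convexity inequality \cite[Theorem 2.1]{RV}, applied to the decreasing convex function $v\mapsto e^{-\lambda v}$, yields
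\[
\EE\exp\big(-\lambda e^{\mathcal N-C_0}S_t\big)\ge\EE\exp\big(-\lambda I_t^\be(\one_{\Lambda^+};1)\big).
\]
By (P1) or (P2), the right side tends to $1$ when $t\to\infty$ and then $\lambda\downarrow0$. Hence $S_t=O_P(1)$, and \eqref{eq:jensen} proves the second claim.
\end{proof}

We record two consequences. The second claim, applied to a large multiple of $(\be,A)$, gives
\begin{equation}\label{eq:max}
\max_{z\in\Lambda_t}e^{\be(\Yh_t(z)-\ell_t)+AD_t(z)}=O_P(1)\qquad\text{for all }\be,A>0 .
\end{equation}
The first claim, (P1), and \eqref{eq:star} with $r=0$ give
\begin{equation}\label{eq:moment}
\EE\,\mh_t(B(0,R))^v\le Ce^{v^2\ga^2t/2}\qquad(0<v<q^2).
\end{equation}

\subsection{Functionals of one degree}

\begin{theorem}\label{thm:one}
\textup{(i)} Let $\Phi$ be a local functional of degree $p\le q$. Then the limit $c(\Phi)=\lim_{r\to\infty}e^{-p^2\ga^2r/2}\,\EE\Phi(\mh_r)$ exists, and $V_t^\Phi(f)\to c(\Phi)m^{p\ga}(f)$ in probability for every $f\in C_c^+$.

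\textup{(ii)} Let $\Phi_1,\dots,\Phi_J$ be local functionals of the same degree $p>q$. Then $(V_t^{\Phi_j})_{j\le J}$ freeze with degree $p$, and the mark satisfies $\PP(T_j>0)>0$ for every $j$.
\end{theorem}

\begin{proof}
Put $\be=p\ga$. In Steps 1 and 2, $\Phi$ is any one of the functionals. In case (i) set $\zeta=d+\be^2/2$, $u=1$ and $\vartheta=0$. In case (ii) set $\zeta=\be\gc$, and choose $u\in(q/p,1)$ so close to $q/p$ that
\[
up<q^2\qquad\text{and}\qquad\vartheta:=(u\be-\gc)^2/2<u .
\]
We write $t=s+r$, and let $s\to\infty$ before $r\to\infty$. In both cases $c_{s,r}:=e^{\zeta r}w_t(\be)/w_s(\be)\to1$ as $s\to\infty$.

\emph{Step 1: the fine scales as a weight.} With $\mh_r'$ as in \eqref{eq:star}, define
\[
W_r(y)=e^{(d-\zeta)r}\,\Phi(\tau_{e^ry}\mh'_r).
\]
This field is stationary, continuous and independent of $\F_s$, and its law does not depend on $s$. Its value at $y$ depends only on $Y'$ in $B(y,Re^{-r})$. We take $Re^{-r}<1/4$, so that its restrictions to sets at distance at least $1$ are independent. We claim that
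\begin{equation}\label{eq:W}
\EE\Big(\int_{[0,1)^d}W_r\Big)^u\le Ce^{\vartheta r}.
\end{equation}
In case (i) this is \eqref{eq:moment} with $v=p$. In case (ii), the integral equals $e^{-\zeta r}\int_{[0,e^r)^d}\Phi(\tau_x\mh_r')\,\dd x$. Split it into unit cubes, and use the subadditivity of $v\mapsto v^u$ and \eqref{eq:moment} with $v=up$. This gives the bound $C\exp(r(-u\be\gc+d+u^2\be^2/2))=Ce^{\vartheta r}$.

By dominated convergence we can choose $N_r$ so large that $\overline W_r=(W_r\wedge N_r)\vee N_r^{-1}$ satisfies
\begin{equation}\label{eq:trunc}
\EE\Big(\int_{[0,1)^d}|W_r-\overline W_r|\Big)^u\le e^{-r}.
\end{equation}

\emph{Step 2: separating the scales.} Fix $f\in C_c^+$ with support in the interior of $\Lambda$. Define $D_s(z)$ with radius $1+\sqrt d$, and put
\[
a_z=w_s(\be)\exp\big(\be\Yh_s(z)+\be(1+\sqrt d)D_s(z)\big).
\]
Lemma \ref{lem:grad} gives $\sum_{z\in\Lambda_s}a_z^u=O_P(1)$. In case (ii) we use here that $u\be>\gc$, so that $w_s(\be)^u=w_s(u\be)$.

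Let $y\in z+[0,1)^d$. On $B(y,Re^{-r})$ the field $\Yh_s$ differs from $\Yh_s(y)$ by at most $Re^{-r}D_s(z)$. By \eqref{eq:star}, monotonicity and homogeneity,
\[
\big|e^{(d-\zeta)r}\Phi(\tau_{e^ry}\mh_t)-e^{\be\Yh_s(y)}W_r(y)\big|\le\big(e^{\be Re^{-r}D_s(z)}-1\big)\,e^{\be\Yh_s(y)}W_r(y).
\]
By convexity, the first factor on the right is at most $Re^{-r}e^{\be D_s(z)}$. Substituting $x=e^ry$ in the definition of $V_t^\Phi$, we obtain
\[
\big|c_{s,r}^{-1}V_t^\Phi(f)-I_s^\be(f;\overline W_r)\big|\le C\sum_{z\in\Lambda_s}a_z\int_{z+[0,1)^d}\big(e^{-r}W_r+|W_r-\overline W_r|\big).
\]
By subadditivity, \eqref{eq:W} and \eqref{eq:trunc}, the $u$-th moment of the right side given $\F_s$ is at most $Ce^{-(u-\vartheta)r}\sum_za_z^u$, with $C$ independent of $r$. For fixed $r$ we have $I_s^\be(f;\overline W_r)=O_P(1)$. It follows that $V_t^\Phi(f)=O_P(1)$, and then that for every $\eps>0$
\begin{equation}\label{eq:approx}
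\lim_{r\to\infty}\limsup_{t\to\infty}\PP\big(|V_t^\Phi(f)-I_{t-r}^\be(f;\overline W_r)|>\eps\big)=0 .
\end{equation}

\emph{Step 3: proof of \textup{(i)}.} Given $\F_s$, the variable $I_s^\be(f;\overline W_r)$ has mean $c_rI_s^\be(f;1)$, where $c_r=\EE\overline W_r(0)$. By finite-range dependence, its conditional variance is at most $CN_r^2\,(\max_za_z)\sum_za_z$. For $\be\le\gc$ we have $w_s(\be)e^{\be\ell_s}\to0$; at $\be=\gc$ this quantity equals $1/s$. So $\max_za_z\to0$ in probability by \eqref{eq:max}. Now (P1) gives $I_s^\be(f;\overline W_r)\to c_rm^\be(f)$ in probability.

The $c_r$ are bounded by \eqref{eq:W} and \eqref{eq:trunc}. By \eqref{eq:approx}, $V_t^\Phi(f)\to c\,m^\be(f)$ in probability for every limit point $c$ of $(c_r)$. Hence the limit point is unique, and by \eqref{eq:trunc} it equals $\lim_r\EE W_r(0)=c(\Phi)$.

\emph{Step 4: proof of \textup{(ii)}.} For each large $r$, apply (P2) to the vector of the $J$ truncated weights. This gives a mark for each $r$. The corresponding limits are tight as $r\to\infty$, by \eqref{eq:approx} and the tightness of $V_t^{\Phi_j}(f)$. Remark \ref{rem:compact} provides a subsequential limit $T$ of these marks. By \eqref{eq:approx}, the measures $(V_t^{\Phi_j})_j$ freeze with mark $T$.

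It remains to exclude $T_j=0$. Let $z^*$ maximize $\Yh_t$ on $\Lambda_t$. By (P3) and \eqref{eq:max}, both $\Yh_t(z^*)-\ell_t$ and $D_t(z^*)$ are tight. Take $f\ge1$ on a neighborhood of $\Lambda$. The lower bound on $\Phi_j$ and \eqref{eq:star} with $r=0$ give
\[
V_t^{\Phi_j}(f)\ge c\,e^{\be(\Yh_t(z^*)-\ell_t-D_t(z^*))}\;\mh_0'\big(B(z^*,1/2C)\big)^p .
\]
The last factor is almost surely positive, and its law does not depend on $t$ because $z^*$ is $\F_t$-measurable. So $V_t^{\Phi_j}(f)$ does not tend to $0$ in probability.
\end{proof}

\subsection{The geometry of heavy sites}

Fix $R\ge1$ and $\eta>0$. For $z\in\Lambda_t$ put $\lambda_z=e^{-\ga\ell_t}\mh_t(B(z,R))$. We call $z$ \emph{heavy} if $\lambda_z>\eta$, and \emph{light} otherwise.

\begin{lemma}\label{lem:heavy}
\begin{itemize}[noitemsep]
\item[\textup{(a)}] For every $p>q$ we have $\sum_z\lambda_z^p=O_P(1)$.
\item[\textup{(b)}] Fix a hyperplane $\Pi$ and $L>0$. With probability tending to $1$, no heavy site lies within distance $L$ of $e^t\Pi$.
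\item[\textup{(c)}] The probability that two heavy sites are at a distance in $[L,e^t/L]$ tends to $0$ when $t\to\infty$ and then $L\to\infty$.
\item[\textup{(d)}] Fix $\eps\in(0,1)$. The probability that $e^{-\ga\ell_t}\mh_t(B(x,\eps))<\delta$ for some heavy $z$ and some $x\in B(z,R)$ tends to $0$ when $t\to\infty$ and then $\delta\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi(\mu)=(\int\chi\,\dd\mu)^p$, where $\chi\in C_c^+$ equals $1$ on $B(0,R+\sqrt d)$. Then $\lambda_z^p\le V_t^\Phi(e^{-t}(z+[0,1)^d))$. Theorem \ref{thm:one}(ii) gives (a). It also gives (b), by the portmanteau theorem, since the limit measure does not charge $\Pi$.

Define $D_t$ with radius $R+1$, and call $z$ \emph{$A$-good} if $\Yh_t(z)-(R+1)D_t(z)\ge\ell_t-A$. In that case $\Yh_t\ge\ell_t-A$ on $B(z,R+1)$. By \eqref{eq:star},
\[
\lambda_z\le e^{\ga(\Yh_t(z)-\ell_t+RD_t(z))}\,\mh_0'(B(z,R)).
\]
Choose $v\in(q,q^2)$ and $\theta>0$ with $v\ga-\theta>\gc$. A site that is not $A$-good satisfies $1\le e^{-\theta(A+\Yh_t(z)-\ell_t-(R+1)D_t(z))}$. By Markov's inequality with exponent $v$, the probability given $\F_t$ that some heavy site is not $A$-good is at most
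\[
C\eta^{-v}e^{-\theta A}\sum_{z\in\Lambda_t}e^{(v\ga-\theta)(\Yh_t(z)-\ell_t)+(v\ga+\theta)(R+1)D_t(z)} .
\]
The sum is $O_P(1)$ by Lemma \ref{lem:grad}. So for large $A$ all heavy sites are $A$-good, with probability as close to $1$ as we wish. Now (c) follows from (P3).

The set of $A$-good sites is $\F_t$-measurable, and it has $O_P(1)$ elements by Lemma \ref{lem:grad}. For such a site, the mass in (d) is at least $e^{-\ga A}\inf_{x\in B(z,R)}\mh_0'(B(x,\eps))$. This infimum is almost surely positive and independent of $\F_t$, and its law depends on neither $z$ nor $t$. A union bound proves (d).
\end{proof}

\subsection{Functionals of different degrees}

\begin{theorem}\label{thm:joint}
Let $\Phi_1,\dots,\Phi_J$ be local functionals of degrees $p_1,\dots,p_J>q$. Then $(V_t^{\Phi_j})_{j\le J}$ freeze with degrees $(p_j)$, and the mark satisfies $\PP(T_j>0)>0$ for every $j$.
\end{theorem}

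\begin{proof}
Let $p=\min_jp_j$ and $a_j=p/p_j\le1$. For an integer $L\ge1$ put $Q_L=[-L/2,L/2]^d$ and
\[
\Psi_{j,L}(\mu)=L^{-d}\Big(\int_{Q_L}\Phi_j(\tau_y\mu)\,\dd y\Big)^{a_j}.
\]
These are local functionals of the common degree $p$. By Theorem \ref{thm:one}, the measures $(V_t^{\Psi_{j,L}})_j$ freeze with some mark $T^L$.

Fix $f_1,\dots,f_J\in C_c^+$. Let $\Lambda'$ be a cube of integer side that contains $\Omega$ and their supports, and let $\Lambda$ contain a neighborhood of $\Lambda'$. Cut $\Lambda'$ into cubes $B$ of side $1/L$, with centers $x_B$. We first show that, for every $j$ and $\eps>0$,
\begin{equation}\label{eq:compare}
\lim_{L\to\infty}\limsup_{t\to\infty}\PP\Big(\sum_B\big|V_t^{\Phi_j}(B)-V_t^{\Psi_{j,L}}(B)^{1/a_j}\big|>\eps\Big)=0 .
\end{equation}

Write $a=a_j$ and $F(x)=e^{-p_j\ga\ell_t}\Phi_j(\tau_x\mh_t)$. Then
\[
V_t^{\Phi_j}(B)=\int_{e^tB}F,\qquad V_t^{\Psi_{j,L}}(B)=\mathcal A_B(F):=L^{-d}\int_{e^tB}\Big(\int_{x+Q_L}F\Big)^a\dd x .
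\]
Choose the radius $R$ in the definition of $\lambda_z$, independently of $L$, so that $F\le C\lambda_z^{p_j}$ on $z+[0,1)^d$. Put $S=\sum_z\lambda_z^p=O_P(1)$. A unit cube meets $x+Q_L$ for a set of $x$ of volume $(L+1)^d$. So the subadditivity of $v\mapsto v^a$ gives, for large $t$,
\begin{equation}\label{eq:uniformL}
\sum_B\mathcal A_B(F)\le CS,\qquad\text{with $C$ independent of $L$.}
\end{equation}

Let $\eta\le1$. Let $F^h$ be the restriction of $F$ to the unit cubes of the heavy sites, and put $v_B=\int_{e^tB}F^h$. Then $\sum_Bv_B^a\le CS$. For a fixed $p'\in(q,p)$, the argument for \eqref{eq:uniformL}, applied to $F-F^h$, gives
\begin{equation}\label{eq:light}
\sum_B\big|V_t^{\Phi_j}(B)-v_B\big|+\sum_B\big|\mathcal A_B(F)-\mathcal A_B(F^h)\big|\le C\sum_{z\text{ light}}\lambda_z^p\le C\eta^{p-p'}\sum_z\lambda_z^{p'} .
\end{equation}
By Lemma \ref{lem:heavy}(a), we can fix $\eta$ so that the right side is small with high probability.

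By Lemma \ref{lem:heavy}(c), we can next fix $L_0\ge1$ so that, with high probability, no two heavy sites are at a distance in $[L_0,e^t/L_0]$. Take $L>2L_0\sqrt d$. By Lemma \ref{lem:heavy}(b), we may also assume that no heavy site is within $2L\sqrt d$ of the boundary of any $e^tB$.

On these events, the heavy unit cubes inside one $e^tB$ lie in a single cube of side $L_0+1$. Moreover, a window $x+Q_L$ with $x\in e^tB$ meets no other heavy cube, and a window with $x\notin e^tB$ meets none of these. If there are such cubes, the window contains all of them for a set of $x$ of volume at least $(L-L_0-1)^d$, and meets one of them for a set of volume at most $(L+L_0+1)^d$. Hence
\[
\sum_B\big|\mathcal A_B(F^h)-v_B^a\big|\le C\frac{L_0}L\sum_Bv_B^a\le C\frac{L_0}L\,S .
\]
The map $v\mapsto v^{1/a}$ is Lipschitz on $[0,CS]$, with a constant that is $O_P(1)$. Together with \eqref{eq:uniformL} and \eqref{eq:light}, this proves \eqref{eq:compare}.

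By \eqref{eq:compare} and the uniform continuity of $f_j$, the variable $V_t^{\Phi_j}(f_j)$ is approximated in probability by $\sum_Bf_j(x_B)V_t^{\Psi_{j,L}}(B)^{1/a_j}$, when $t\to\infty$ and then $L\to\infty$. The limit measures do not charge the boundaries of the cubes $B$. So, for fixed $L$, these sums converge stably and jointly in $j$ to
\begin{equation}\label{eq:limL}
\sum_Bf_j(x_B)\Big(\sum_{i:\,x_i\in B}y_i^p\,T_j^{L,(i)}\Big)^{1/a_j}.
\end{equation}
By \eqref{eq:uniformL} and Remark \ref{rem:compact}, the marks $T^L$ are uniformly bounded and converge in law to some $T^\infty$ along a subsequence that does not depend on the $f_j$. Couple the copies so that $T^{L,(i)}\to T^{\infty,(i)}$ almost surely for each $i$.

The points $x_i$ are distinct because $m^{\gc}$ has no atoms, so any finitely many of them eventually lie in different cubes $B$. The remaining points contribute little to \eqref{eq:limL}, uniformly in $L$, because $\sum_{x_i\in\Lambda'}y_i^p<\infty$ and $1/a_j\ge1$. Thus \eqref{eq:limL} converges almost surely to
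\[
\sum_if_j(x_i)\,y_i^{p_j}\,\big(T_j^{\infty,(i)}\big)^{1/a_j}.
\]
This proves freezing with the mark $T_j=(T_j^\infty)^{1/a_j}$. Theorem \ref{thm:one}(ii), applied to $\Phi_j$ alone, shows that $\PP(T_j>0)>0$.
\end{proof}

\section{Motif Counts in the FGN}\label{sec:counts}

\subsection{Expected Counts}

For a motif $H$ on $k$ vertices define, with $x_1=0$,
\[
J_H=\int_{(\RR^d)^{k-1}}h_H(x_1,\dots,x_k)\prod_{i<j}|x_i-x_j|^{-\ga^2}\,\dd x_2\cdots\dd x_k .
\]

\begin{theorem}\label{thm:mean}
If $\nu\ge2/k$, then $\EE N_H=\infty$ for every $n$. If $\nu<2/k$, then $J_H<\infty$ and
\[
\EE N_H=C_H\,n^{1+\binom k2\nu}(1+o(1)),\qquad C_H=\frac{J_H}{\aut(H)}\,e^{\binom k2\ga^2g}\,\rho_0^{\,k-1-\binom k2\nu}.
\]
\end{theorem}

\begin{proof}
The Cameron--Martin formula for the rooted chaos \cite{Sha,BP} states that, for $F\ge0$,
\[
\EE\int F(x,M^\ga)\,M^\ga(\dd x)=\int\EE F\big(x,e^{\ga^2K(x-\cdot)}M^\ga\big)\,\dd x .
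\]
Apply it $k$ times, using that $M^\ga$ has no atoms. With Lemma \ref{lem:poisson}(b), this gives the following identity in $[0,\infty]$:
\begin{equation}\label{eq:kpoint}
\EE N_H=\frac{n^k}{\aut(H)}\int_{\Omega^k}h_H(x/\sigma)\prod_{i<j}e^{\ga^2K(x_i-x_j)}\,\dd x .
\end{equation}
By \eqref{eq:K}, $e^{K(x)}$ is comparable to $1/|x|$ on bounded sets. Near the full diagonal, the integrand is therefore comparable to a positive function of the differences $x_i-x_1$ that is homogeneous of degree $-\binom k2\ga^2$. Such a function is not integrable at the origin of $\RR^{d(k-1)}$ when $\binom k2\ga^2\ge d(k-1)$, that is, when $\nu\ge2/k$.

Let $\nu<2/k$. The inequality of arithmetic and geometric means gives
\[
\prod_{i<j}|x_i-x_j|^{-\ga^2}\le\frac1k\sum_{i=1}^k\prod_{j\ne i}|x_i-x_j|^{-k\ga^2/2}.
\]
For each $i$ we also have $h_H(x)\le C\prod_{j\ne i}e^{-c|x_i-x_j|/k}$. Hence
\[
J_H\le C\Big(\int_{\RR^d}e^{-c|y|/k}|y|^{-k\ga^2/2}\,\dd y\Big)^{k-1}<\infty .
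\]
Substitute $x_i=x_1+\sigma y_i$ in \eqref{eq:kpoint}. By \eqref{eq:K} and dominated convergence, the integral there is asymptotic to $\sigma^{d(k-1)-\binom k2\ga^2}e^{\binom k2\ga^2g}J_H$. It remains to insert $\sigma^d=\rho_0/n$.
\end{proof}

\begin{remark}
Every pair of vertices, adjacent or not, contributes a factor $\sigma^{-\ga^2}$ to \eqref{eq:kpoint}. The proofs of Theorems 4.4--4.6 in \cite{GBY} extract this factor only once. This accounts for the exponent $1+\nu$ stated there.
\end{remark}

\subsection{Counts in a Single Network}

Recall $q$ and $b_n$ from \eqref{eq:scales}. The condition $k<q$ is the same as $\nu<2/k^2$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0<\nu<2$, and suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[\textup{(i)}] If the motif $H$ has $k<q$ vertices, then $N_H/\EE N_H\to M^{k\ga}(\Omega)$ in probability and in $L^1$.
\item[\textup{(ii)}] If $H$ has $k=q$ vertices, then $\sqrt{(\log n)/d}\;N_H/\EE N_H\to M^{\gc}(\Omega)$ in probability.
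\item[\textup{(iii)}] Let $H_1,\dots,H_J$ be motifs with $k_1,\dots,k_J>q$ vertices. There is a bounded random vector $T\in[0,\infty)^J$, with $\PP(T_j>0)>0$ for every $j$, such that
\[
\Big(\frac{N_{H_j}}{b_n^{k_j}}\Big)_{j\le J}\longrightarrow\Big(\sum_{i\ge1}\Big(\frac{M^{\gc}(\Omega)}{\Gamma_i}\Big)^{k_j/q}T_j^{(i)}\Big)_{j\le J}
\]
in law, jointly with $X$ and hence with the convergences in \textup{(i)} and \textup{(ii)}. Here $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process on $(0,\infty)$, the $T^{(i)}$ are copies of $T$, and $X,(\Gamma_i),T^{(1)},T^{(2)},\dots$ are independent.
\end{itemize}
All these limits are almost surely positive and finite. In particular, for $k>q$ there is $c_H\in(0,\infty)$ such that
\[
\EE\exp\big(-\lambda N_H/b_n^k\big)\longrightarrow\EE\exp\big(-c_H\lambda^{q/k}M^{\gc}(\Omega)\big)\qquad(\lambda\ge0).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:poisson}(b) we may replace $N_H$ by $U_H(\mu_n)/\aut(H)$. Put $t=\log(1/\sigma)=(\log n)/d+O(1)$. By \eqref{eq:couple},
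\begin{equation}\label{eq:mun}
\mu_n(\dd x)=\omega_t\,e^{\ga G(\sigma x)}\one_\Omega(\sigma x)\,\mh_t(\dd x),\qquad\omega_t=\rho_0\,e^{-\ga^2(t+g-g_0)/2}.
\end{equation}
Fix $R\ge1$ and a probability density $\chi\in C_c^+$ with $\chi(0)>0$. Then
\[
\Phi_H(\mu)=\int\chi(x_1)\,h_H^R(x)\,\mu^{\otimes k}(\dd x)
\]
is a local functional of degree $k$, and $U_H^R(\mu)=\int\Phi_H(\tau_x\mu)\,\dd x$.

The field $G$ is uniformly continuous on compact sets. So for fixed $\delta\in(0,1)$ and large $n$, monotonicity and homogeneity place $w_t(k\ga)\omega_t^{-k}U_H^R(\mu_n)$ between the two quantities $e^{\pm\delta}V_t^{\Phi_H}(e^{k\ga G}\one_{(1\pm\delta)\Omega})$. By Theorem \ref{thm:one}, $V_t^{\Phi_H}$ converges jointly with $G$ to a measure that does not charge $\partial\Omega$. Letting $\delta\downarrow0$ gives
\begin{equation}\label{eq:reduce}
w_t(k\ga)\,\omega_t^{-k}\,U_H^R(\mu_n)=V_t^{\Phi_H}\big(e^{k\ga G}\one_\Omega\big)+o_P(1).
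\end{equation}
By the continuous mapping theorem, we may pass to the limit on the right side with this random test function.

\emph{The case $k\le q$.} Here $\nu<2/k$. The computation in Theorem \ref{thm:mean}, applied to $m^\ga$, gives $c(\Phi_H)=e^{\binom k2\ga^2g_0}J_H^R$, where $J_H^R$ is defined from $h_H^R$. By Theorem \ref{thm:one}(i) and \eqref{eq:couple}, the right side of \eqref{eq:reduce} converges in probability to $c(\Phi_H)e^{k^2\ga^2(g-g_0)/2}M^{k\ga}(\Omega)$. For $k<q$ this says that
\[
\frac{U_H^R(\mu_n)}{\rho_0^k\,e^{dt+\binom k2\ga^2(t+g)}}\longrightarrow J_H^R\,M^{k\ga}(\Omega).
\]
For $k=q$ the same holds with an extra factor $\sqrt t$ on the left. By Lemma \ref{lem:poisson}(a), and since $J_H^R\uparrow J_H$, we may remove the truncation. By Theorem \ref{thm:mean}, the denominator is asymptotic to $\aut(H)\,\EE N_H/J_H$. This proves convergence in probability in (i) and (ii). In (i) both sides are nonnegative with mean $1$, so the convergence also holds in $L^1$.

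\emph{The case $k_j>q$.} Now $\omega_t^k/w_t(k\ga)=(\omega_te^{\ga\ell_t})^k$, and $\omega_te^{\ga\ell_t}/b_n$ tends to a positive constant. Absorb this constant into the mark. Theorem \ref{thm:joint} and \eqref{eq:reduce} give a mark $T^R$ such that, stably and jointly in $j$,
\begin{equation}\label{eq:limR}
b_n^{-k_j}U_{H_j}^R(\mu_n)\longrightarrow\sum_{i:\,x_i\in\Omega}\big(e^{\ga G(x_i)}y_i\big)^{k_j}\,T_j^{R,(i)} .
\end{equation}
By Lemma \ref{lem:poisson}(a) these limits are tight in $R$. Since $G$ is bounded on $\Omega$, Remark \ref{rem:compact} gives a subsequential limit $T$ of the marks $T^R$. Applying Lemma \ref{lem:poisson}(a) again, we obtain \eqref{eq:limR} with $U_{H_j}$ and $T$ in place of $U^R_{H_j}$ and $T^R$. Since $U_{H_j}\ge U_{H_j}^1$, we have $\PP(T_j>0)>0$.

Given the fields, the points $e^{\ga G(x_i)}y_i$ with $x_i\in\Omega$ form a Poisson process. Since $q\ga=\gc$, its intensity is
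\[
\Big(\int_\Omega e^{\gc G}\,\dd m^{\gc}\Big)\,qy^{-q-1}\dd y=e^{d(g-g_0)}M^{\gc}(\Omega)\,qy^{-q-1}\dd y .
\]
Up to a deterministic factor, these points therefore have the conditional law of $(M^{\gc}(\Omega)/\Gamma_i)^{1/q}$, $i\ge1$. Absorbing this factor and $\aut(H_j)$ into $T$ proves (iii). The exponential formula for Poisson processes gives the last display of the theorem, with $c_H=\Gamma(1-q/k)\,\EE T^{q/k}$ for the mark $T$ of the single motif $H$. It also shows that the limits in (iii) are positive and finite.
\end{proof}

\subsection{The Maximum Degree}

The counts of large stars determine the maximum degree $\Delta_n$ of the network.

\begin{theorem}\label{thm:degree}
Suppose in addition that $\varphi$ is continuous. For every $\nu\in(0,2)$ there is $c\in(0,\infty)$ such that
\[
\PP(\Delta_n\le yb_n)\longrightarrow\EE\exp\big(-c\,y^{-q}M^{\gc}(\Omega)\big)\qquad(y>0).
\]
\end{theorem}

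\begin{proof}
Put $\bar\mu_n=\mu_n/b_n$ and $F_n=\varphi*\bar\mu_n$. Let $L_n$ be the maximum of $F_n$ on $\Omega/\sigma$, attained at $x^*$. Write $d_v$ for the degree of the vertex $v$. Lemma \ref{lem:poisson}(b), applied to the star on $k$ vertices, gives
\[
\Sigma_{n,k}:=b_n^{-k}\sum_vd_v(d_v-1)\cdots(d_v-k+2)=(1+o_P(1))\int F_n^{k-1}\,\dd\bar\mu_n .
\]
Fix an integer $k_0>q$. By Theorem \ref{thm:main}, $\Sigma_{n,k}$ is tight in $(0,\infty)$ for each $k\ge k_0$. Comparing $k=k_0$ with $k=k_0+1$ shows that $1/L_n=O_P(1)$.

By \eqref{eq:mun}, on $\Omega/\sigma$ the measures $\bar\mu_n$ and $e^{-\ga\ell_t}\mh_t$ are comparable, with random constants that do not depend on $n$. So Lemma \ref{lem:heavy}(a) gives $\sup_x\bar\mu_n(B(x,1))=O_P(1)$. Since $\varphi$ is continuous and decays exponentially, this has three consequences. First, $L_n=O_P(1)$. Second, the modulus of continuity of $F_n$ is at most $O_P(1)$ times a deterministic modulus. Third, for large $R$ and small $\eta$, with high probability the lattice site nearest to $x^*$ is heavy.

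The intersection of $\Omega/\sigma$ with a small ball around $x^*$ contains a ball of comparable radius. Lemma \ref{lem:heavy}(d) therefore shows that for every $\eps\in(0,1)$ there is $\delta>0$ with
\[
\liminf_{n\to\infty}\PP\big(\bar\mu_n\{F_n\ge(1-\eps)L_n\}\ge\delta\big)\ge1-\eps .
\]
By the Mecke equation and the Poisson tail bound, the expected number, given $X$, of vertices of degree above $(1+\eps)b_nL_n$ is at most $nM^\ga(\Omega)e^{-\eps^2b_nL_n/3}$. This tends to $0$ in probability. Hence for each $k>k_0$, with probability at least $1-\eps-o(1)$,
\[
\frac\delta2\Big(\frac{1-\eps}{1+\eps}\cdot\frac{\Delta_n}{b_n}\Big)^{k-1}\le\Sigma_{n,k}\le\Big(\frac{\Delta_n}{b_n}\Big)^{k-k_0}\Sigma_{n,k_0}.
\]
Thus $\Delta_n/b_n$ is tight in $(0,\infty)$. Moreover $\Sigma_{n,k}^{1/k}-\Delta_n/b_n\to0$ in probability when $n\to\infty$ and then $k\to\infty$.

For a single motif the mark can be taken deterministic, by Remark \ref{rem:compact}. So, as $n\to\infty$, the variable $\Sigma_{n,k}^{1/k}$ converges in law to $c_kM^{\gc}(\Omega)^{1/q}(\sum_i\Gamma_i^{-k/q})^{1/k}$ for a constant $c_k$. The last factor tends almost surely to $\Gamma_1^{-1/q}$ as $k\to\infty$. By tightness, a subsequence of $(c_k)$ has a limit $c_\infty\in(0,\infty)$. Therefore $\Delta_n/b_n$ converges in law to $c_\infty(M^{\gc}(\Omega)/\Gamma_1)^{1/q}$. This is the claim, with $c=c_\infty^q$.
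\end{proof}

\subsection{Consequences for the estimation of $\nu$}

Let $\mathcal E=N_{K_2}$ be the number of edges and $N=nM^\ga(\Omega)(1+o_P(1))$ the number of vertices. The estimator proposed in \cite{GBY} for a single network is $\hat\nu=\log\mathcal E/\log N-1$. For $d=2$ its limit was found in \cite{Cai}. Taking logarithms in Theorem \ref{thm:main} gives the next terms, in every dimension. For $0<\nu<1/2$,
\[
(\hat\nu-\nu)\log n\longrightarrow\log\frac{C_{K_2}\,M^{2\ga}(\Omega)}{M^\ga(\Omega)^{1+\nu}}\qquad\text{in probability.}
\]
For $1/2\le\nu<2$,
\[
\hat\nu=2\sqrt{2\nu}-\nu-1-a_\nu\frac{\log\log n}{\log n}+O_P\Big(\frac1{\log n}\Big),
\]
where $a_{1/2}=1/2$ and $a_\nu=3\sqrt{\nu/2}$ for $\nu>1/2$.

\section{Conclusion}

A motif on $k$ vertices has two thresholds in the FGN. At $\nu=2/k^2$ its count stops having the order of its mean, and at $\nu=2/k$ the mean becomes infinite. For every $\nu>0$, all sufficiently large motifs are frozen, and their counts are governed by one Poisson process of hubs.

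We obtained the law of the mark $T$, and the constants $c_H$ and $c$ of the frozen regime, only as limits. We have no closed form for them. Rates of convergence, and the fluctuations around the limits in Theorem \ref{thm:main}(i) and (ii), are also not treated here.

\end{document}
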